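# Instrument selection rules that preserve consistency in Gaussian partially linear models with endogenous covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Instruments can be selected by their association with the covariates, with the response, or with both. We ask which rules leave some consistent estimator based only on the number and the Gram matrix of the retained instrument statistics. We consider independent Gaussian statistics with known covariance, and sign-symmetric rules that keep very strong instruments and alter the second moments of irrelevant ones. In this class the answer is complete. With two or more endogenous covariates, the rule must depend only on the joint chi-square statistic of the response and the covariates. With one covariate there is exactly one further family, which contains a rule that leaves the debiased inverse-variance weighted estimating equation exactly unbiased. No rule using the response alone, or the covariates alone, qualifies. For correlated instruments, the first family suggests a joint group Lasso. Under homoskedastic Gaussian errors, undersmoothing and an $\ell_1$ condition relative to instrument strength, the resulting estimator has the oracle normal limit without sample splitting.

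**Keywords** Partially linear model · Instrument selection · Winner's curse · Limited information maximum likelihood · Group Lasso

**Mathematics Subject Classification** 62E10 · 62G20 · 62J07

## 1 Introduction

Consider the partially linear instrumental variable model

$$Y_i=X_i^T\beta+g(U_i)+\varepsilon_i,\qquad X_i=\Gamma Z_i+e_i,\qquad i=1,\dots,n. \tag{1}$$

Here $X_i\in\mathbb R^p$ is endogenous because $e_i$ may be correlated with $\varepsilon_i$. The variable $U_i$ is exogenous, $g$ is unknown, and $Z_i\in\mathbb R^q$ holds candidate instruments. When most columns $\Gamma_k$ of $\Gamma$ are zero, one usually selects instruments and then estimates $\beta$ from those retained.

The usual selection step regresses the covariates on the instruments (Belloni et al. 2012; Lin et al. 2015). Liu, Zhao and Yang (2021) proposed a penalized regression of the *response* on the instruments instead. Once the response is admitted, these are two among many possible rules. Which rules allow the second stage to be consistent?

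The question matters whenever selection makes errors, because an instrument may then be retained on account of its noise. In Mendelian randomization this is called the winner's curse. Zhao et al. (2020) and Ye et al. (2021) avoid it by selecting in an independent sample or by not selecting. Hu et al. (2022) use a truncated parametric likelihood. Ma et al. (2023) randomize the selection and apply a nonlinear correction to each retained statistic, and Liu et al. (2026) extend this to correlated errors. These methods keep a covariate-based rule and change the data or the estimator. To our knowledge, the rules that need no such repair have not been determined.

This paper makes three contributions. First, for independent Gaussian instrument statistics with known covariance, we exhibit two families of rules after which a standard estimator is consistent. One is radial, and rests on a classical truncated normal identity (Judge and Bock 1978; see also Palombi et al. 2012). The other exists only for $p=1$ and appears to be new. For independent covariate and response $z$-scores, its simplest member keeps an instrument when

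$$z_X^2+z_Y^2-\log z_X^2>t. \tag{2}$$

Second, and this is the main result, there are no other such rules under three mild conditions. The second stage may be any function of the number and Gram matrix of the retained statistics. The selection region need not have a regular boundary.

Third, we carry the radial rule over to correlated instruments, unknown covariance and growing $p$, still with Gaussian errors. For fixed $p$, strong identification and $s$ relevant instruments, a full-sample estimator has the oracle limit when $s\log(qn)=o(n)$. Belloni et al. (2012) require $s^2\log^2(q\vee n)=o(n)$ unless the sample is split, although they allow non-Gaussian errors. The Gaussian analysis of the full-sample Lasso by Ma et al. (2026) assumes $s^2=o(n)$. Both use restricted or sparse eigenvalue conditions, which we do not need.

Section 2 gives the classification and Sect. 3 the regularized estimator. Section 4 describes computation, and Sect. 5 gives two examples. Proofs are in the Appendix.

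## 2 Identification of the correctable selection rules

Put $d=p+1$. Project the data on the orthogonal complement of a spline basis in $U$, and use orthonormal coordinates in that complement, whose dimension is $N$. Write $V=(Y,X)$ and $Z$ for the resulting $N\times d$ and $N\times q$ matrices. From now on $Z_k$ is the $k$th column of $Z$, scaled to unit length, with $\Gamma_k$ scaled accordingly.

In this section $p$ is fixed, $g$ lies in the spline space and the $Z_k$ are orthogonal. The reduced-form errors $(\varepsilon_i+e_i^T\beta,e_i^T)^T$ are independent $N(0,\Omega)$, with $\Omega$ known and nonsingular. The statistics

$$W_k=\Omega^{-1/2}V^TZ_k\sim N(m_k,I_d),\qquad m_k=\Omega^{-1/2}(\beta^T\Gamma_k,\Gamma_k^T)^T, \tag{3}$$

are then independent. This is also the usual summary-data model of Mendelian randomization, with a common covariance. The means lie in the hyperplane $L_\beta$ orthogonal to $\Omega^{1/2}(1,-\beta^T)^T$. We draw them independently from an unknown law $G$ with finite second moments whose support spans $L_\beta$. An atom of $G$ at zero represents irrelevant instruments.

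A *rule* is a Borel set $A\subset\mathbb R^d$ of positive measure, and instrument $k$ is kept if $W_k\in A$. The second stage sees

$$K=\sum_k 1_A(W_k),\qquad S=\sum_k1_A(W_k)W_kW_k^T .$$

Two-stage least squares (2SLS) and its bias-corrected and penalized versions are functions of $(K,S)$. So is limited information maximum likelihood (LIML; Anderson and Rubin 1949) with known $\Omega$. It estimates the normal to $L_\beta$ by the eigenvector of $S$ with the smallest eigenvalue.

Given $K$, the retained vectors are an independent sample from the law of $W$ given $W\in A$. We call $A$ *correctable* if some estimator $\tau(K,S)$ is consistent for every $(\beta,G)$, conditionally on $K$, as $K\to\infty$. The function $\tau$ may depend on $A$ and $\Omega$. It does not use $q$ or the discarded instruments.

For a Borel set $J\subset\mathbb R$ and a unit vector $c$, define

$$\text{radial rules: }\{x:|x|^2\in J\},\qquad \text{log-radial rules: }\{x:|x|^2-\log (c^Tx)^2\in J\}.$$

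For $W\sim N(m,I_d)$, let $H(m)=E\{1_A(W)(WW^T-I_d)\}$.

**Theorem 1** *In model (3) the following hold.*

(i) *If $A$ is radial, then $H(m)=\kappa(m)I_d+\nu(m)mm^T$ for scalars $\kappa(m)$ and $\nu(m)>0$, and LIML is consistent.*

(ii) *If $p=1$ and $A$ is log-radial, then $H(m)c=\nu(m)m$ for a scalar $\nu(m)$ with the sign of $c^Tm$. Unless $c\perp L_\beta$, the line spanned by $(S-KI_2)c$ is consistent for $L_\beta$.*

*In both cases $A$ is correctable. If $G$ has finite fourth moments, the consistent estimators in (i) and (ii) are asymptotically normal at rate $\sqrt K$.*

**Remark 1** Write $V^TZ_k=(\hat\theta_k,\hat\gamma_k)^T$, and choose $c$ so that $c^TW_k$ is the $z$-score of $\hat\gamma_k$. Part (ii) gives

$$E\Big[1_A(W_k)\big\{\hat\theta_k\hat\gamma_k-\Omega_{XY}-\beta(\hat\gamma_k^2-\Omega_{XX})\big\}\Big]=0 .$$

This is the equation of bias-corrected 2SLS and, for $\Omega_{XY}=0$, of the debiased inverse-variance weighted estimator of Ye et al. (2021). It holds for each fixed $\Gamma_k$, so it also holds with instrument-specific covariances. Besides the strong instruments, rule (2) keeps a thin band with $z_X$ near zero. This band cancels the selection bias in the equation exactly, for every $t$, $\beta$ and instrument strength.

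For the converse, let $\xi\sim N(0,I_d)$ and impose the following conditions.

(C1) $A=-A$.

(C2) For almost every unit vector $a$, $t^2P(ta+\xi\notin A)\to0$ as $t\to\infty$.

(C3) $E(\xi\xi^T\mid \xi\in A)\ne I_d$.

Condition (C1) says that the sign with which an instrument is coded is immaterial. Condition (C2) says that very strong instruments are kept. It holds whenever the discarded region lies between two parallel hyperplanes. Condition (C3) says that selection alters the second moments of irrelevant instruments. It holds whenever the discarded region is a convex neighborhood of the origin, since then $E(|\xi|^2\mid\xi\in A)>d$. Thus ordinary two-sided significance thresholds satisfy all three conditions. So does (2) when $t>1$.

**Theorem 2** *In model (3), a rule satisfying (C1)–(C3) is correctable if and only if, up to a null set, either it is radial, or $p=1$ and it is log-radial.*

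**Corollary 1** *In model (3), no rule satisfying (C1)–(C3) is correctable if it depends only on $Z_k^TY$, or only on $Z_k^TX$.*

With orthogonal instruments and a fixed penalty level, the Lasso regression of $Y$ on $Z$ thresholds $|Z_k^TY|$. Corollary 1 therefore covers the least squares version of the proposal of Liu, Zhao and Yang (2021), although not their absolute-deviation version. It equally covers the usual first-stage Lasso. It does not conflict with Ma et al. (2023), whose estimator is not a function of $(K,S)$.

## 3 Regularized estimation for model parameters

We now allow arbitrary correlation among the instruments, unknown error covariance, $q>n$ and growing $p$. A radial rule treats all standardized linear combinations of $Y$ and $X$ alike. To keep this property, we whiten $V$ and use the multivariate group Lasso (Yuan and Lin 2006; Obozinski et al. 2011).

Let $\hat\Sigma=V^TV/N$, let $\|\Pi\|_{2,1}$ be the sum of the Euclidean norms of the rows of $\Pi$, and define

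$$\hat\Pi\in\arg\min_{\Pi}\ \tfrac12\|V\hat\Sigma^{-1/2}-Z\Pi\|_F^2+\lambda\|\Pi\|_{2,1},\qquad \lambda=3\big\{\sqrt d+\sqrt{2\log(qN)}\big\}. \tag{4}$$

The fitted matrix $\hat V=(\hat Y,\hat X)=Z\hat\Pi\hat\Sigma^{1/2}$ is unique. The estimator is

$$\hat\beta=\arg\min_{\beta'}\frac{|\hat Y-\hat X\beta'|^2}{|Y-X\beta'|^2}. \tag{5}$$

With $\lambda=0$ this would be LIML. Related constructions are LIML with a linear regularizer (Carrasco and Tchuente 2015) and sparse reduced-rank regression (Chen and Huang 2012). We condition on the instruments and the $U_i$, and assume the following.

(C4) The $(\varepsilon_i,e_i^T)^T$ are independent centered normal vectors. Their common covariance has eigenvalues in a fixed compact subset of $(0,\infty)$.

(C5) $p/N\to0$, and the Euclidean distance from $(g(U_i))_{i\le n}$ to the spline space tends to zero.

(C6) $D=\Gamma Z^TZ\Gamma^T$ is nonsingular, and $\eta^2:=\lambda\sum_k|\Gamma_k|/\mu\to0$, where $\mu=\min\{N,\lambda_{\min}(D)\}$.

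The second part of (C5) is undersmoothing. Suppose $g$ has $r\ge2$ bounded derivatives on $[0,1]$. It then holds for splines of order at least $r$ with $\kappa_n$ equally spaced knots, where $n^{1/(2r)}\ll\kappa_n\ll n$.

To interpret (C6), suppose that in the original units the instruments are bounded and $\Gamma$ has bounded spectral norm and $s$ nonzero columns. If $\mu\asymp n$, then (C6) follows from

$$sp\{p+\log(qn)\}=o(n).$$

**Theorem 3** *Suppose (C4)–(C6) hold. Let $\sigma^2=\mathrm{Var}(\varepsilon_i)$, $\hat\sigma^2=|Y-X\hat\beta|^2/N$ and $\hat D=\hat X^T\hat X$. For every deterministic sequence of nonzero $a\in\mathbb R^p$,*

$$\frac{a^T(\hat\beta-\beta)}{\sigma(a^TD^{-1}a)^{1/2}}\xrightarrow{d}N(0,1),\qquad \frac{\hat\sigma^2a^T\hat D^{-1}a}{\sigma^2a^TD^{-1}a}\xrightarrow{P}1 .$$

The matrix $\sigma^2D^{-1}$ is the variance associated with the unknown optimal instruments $Z\Gamma^T$. The theorem requires neither selection consistency nor a lower bound on the nonzero coefficients.

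## 4 Iterative algorithm

*Stage 1.* Solve (4) by cycling through the rows $\Pi_k$ of $\Pi$ with the update

$$\Pi_k\leftarrow(1-\lambda/|r_k|)_+\,r_k,\qquad r_k=Z_k^T\Big(V\hat\Sigma^{-1/2}-\sum_{j\ne k}Z_j\Pi_j\Big).$$

The nonzero rows give the selected instruments.

*Stage 2.* Multiply the last right singular vector of $Z\hat\Pi$ by $\hat\Sigma^{-1/2}$, and scale its first entry to one. The result is $(1,-\hat\beta^T)^T$.

## 5 Numerical examples

Both examples are exact calculations in model (3), with $p=1$ and $G=(1-\epsilon)\delta_0+\epsilon\delta_m$. We let $q\to\infty$ and then $\epsilon\to0$.

### 5.1 Selection on one variable

For $A=\{|c^Tx|>t\}$, the matrix $H(0)$ is a positive multiple of $cc^T$. Hence the line fitted by LIML tends to $\mathbb Rc$. After selection on the covariate, the estimate tends to $\Omega_{XY}/\Omega_{XX}$. After selection on the response, it tends to $\Omega_{YY}/\Omega_{XY}$ if $\Omega_{XY}\ne0$. With unit variances and correlation $0.5$, these limits are $0.5$ and $2$, whatever $\beta$ is.

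### 5.2 The gain from radial selection

Let $a=m/|m|$, and let $b$ be a unit vector orthogonal to $a$. By Theorem 1 and the delta method, the angle estimated by LIML has asymptotic variance

$$\frac{E\{1_A(W)(a^TW)^2(b^TW)^2\}}{q\{\epsilon\,\nu(m)|m|^2\}^2}.$$

For $A=\{|x|^2>t\}$ we have $\nu(m)=P\{\chi^2_6(|m|^2)>t\}$ (Judge and Bock 1978). The ratio of this variance to that without selection tends to $(t^2+4t+8)e^{-t/2}/\{8\nu(m)^2\}$. When $t=|m|^2=25$, we have $\nu(m)\ge1/2$, and the limiting ratio is below $0.0014$.

## Appendix. Proof of theorems

Let $w=1_A$, let $\phi$ be the $N(0,I_d)$ density, and put $u_j(x)=x_j\phi(x)$ and $\Psi(m)=\int w\phi\, e^{m^Tx}dx$. Since $\partial_iu_j=(\delta_{ij}-x_ix_j)\phi$,

$$e^{|m|^2/2}H_{ij}(m)=\partial_i\partial_j\Psi(m)-\delta_{ij}\Psi(m)=-\int w\,(\partial_iu_j)\,e^{m^Tx}dx. \tag{6}$$

**Proof of Theorem 1** (i) Here $\Psi(m)=f(|m|^2)$, where $f$ is a power series with positive coefficients. Thus $\nabla^2\Psi=2f'I_d+4f''mm^T$, which gives the form of $H$. By the law of large numbers, $S/K$ tends to a multiple of $I_d$ plus a positive multiple of $\int\nu(m)mm^TdG$. The last matrix is positive semidefinite with kernel $L_\beta^\perp$. Hence LIML is consistent.

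(ii) Put $u(x)=(c^Tx)\phi(x)$. Since $-2\log|u|=|x|^2-\log(c^Tx)^2+\text{const}$, we have $w=h(|u|)$ for an indicator function $h$. Let $\Theta(y)=\int_0^yh(|v|)\,dv$. The gradient of $u$ vanishes only at $\pm c$. So the Lipschitz function $\Theta(u)$ has gradient $w\nabla u$ almost everywhere. Also $|\Theta(u)|\le|u|$. Integration by parts in (6) gives

$$e^{|m|^2/2}H(m)c=m\int\Theta(u(x))\,e^{m^Tx}dx .$$

The function $\Theta(u)$ is odd in the coordinate $c^Tx$. It is nonnegative where $c^Tx>0$ and positive near $c$. The integral therefore has the sign of $c^Tm$.

It follows that $(S-KI_2)c/K$ tends to a vector in $L_\beta$. Its inner product with $c$ is positive unless $c\perp L_\beta$.

At most one value $\beta^*$ has $c\perp L_{\beta^*}$. At that value the summands of $(S-KI_2)c$ have mean zero and finite variance. Returning $\beta^*$ whenever $|(S-KI_2)c|\le K^{3/4}$ therefore gives an estimator that is consistent everywhere.

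Asymptotic normality in (i) and (ii) follows from the central limit theorem for $S$ and the delta method. □

**Proof of Theorem 2** Sufficiency is Theorem 1. Suppose that $A$ is correctable. Put $M(m)=(P(m+\xi\in A),H(m))$. This lies in the space $\mathcal V$ of pairs consisting of a number and a symmetric $d\times d$ matrix.

*Step 1: the moments determine $\beta$.* Let $(\beta,G)$ and $(\beta',G')$ be two models with finitely supported $G$ and $G'$. Suppose that $\int M\,dG$ and $\int M\,dG'$ are proportional. Then a retained $WW^T$ has the same mean in both models.

Since a retained $W$ has a density, $WW^T$ has nonsingular covariance on the symmetric matrices. Moreover, a sum of $d$ independent copies has a density.

We use the following theorem (Prokhorov 1952; see Bally and Caramellino 2016 for vectors). If independent identically distributed vectors have finite nonsingular covariance, and some partial sum has a density, then the central limit theorem holds in total variation.

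Thus, after the same centering and scaling, the two laws of $S$ given $K$ converge in total variation to two nonsingular normal laws. Their total variation distance has a limit less than one. Correctability forces $\beta=\beta'$.

*Step 2: a dimension count.* We show that

$$H(m)b\ \text{ and }\ H(0)b\ \text{ are linearly dependent whenever } b^Tm=0. \tag{7}$$

By Fubini's theorem, for almost every $\beta$, the limit in (C2) holds for almost every unit $a\in L_\beta$. Fix such a $\beta$, let $b$ be normal to $L_\beta$, and let $\mathcal V_\beta$ be the span of $M(L_\beta)$. For these $a$, condition (C2) gives

$$M(ta)=(1,t^2aa^T)+o(1),\qquad t\to\infty .$$

Hence $\mathcal V_\beta$ contains $(0,aa^T)$, and then also $(1,0)$. These elements span the kernel of the surjection $\mathcal V\to\mathbb R^d$, $(y,B)\mapsto Bb$. Therefore

$$\ell:=\dim\mathcal V_\beta=\dim\mathcal V-d+r,\qquad r=\dim\operatorname{span}\{H(m)b:m\in L_\beta\}.$$

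Choose $m_1,\dots,m_\ell\in L_\beta$ with $M(m_1),\dots,M(m_\ell)$ linearly independent. Since $\ell>p$, after a small perturbation the $m_i$ also span $L_\beta$. Let $m_i(\beta')\in L_{\beta'}$ be the point with the same first-stage coefficient as $m_i$ in (3). For $\beta'$ near $\beta$, the $M(m_i(\beta'))$ remain independent.

By this independence and Step 1, the continuous map

$$(\beta',y_1,\dots,y_\ell)\mapsto\sum_iy_iM(m_i(\beta')),\qquad y_i>0,$$

is injective on an open subset of $\mathbb R^{p+\ell}$. Invariance of domain gives $p+\ell\le\dim\mathcal V$, that is, $r\le1$. This proves (7) for a dense set of directions $b$. Continuity of $H$ gives the rest.

Rotate coordinates so that $H(0)=\operatorname{diag}(h_1,\dots,h_d)$. This matrix is nonzero by (C3). For $k\ne l$, define the distributions

$$T_j^{kl}=\partial_k(w\,\partial_lu_j)-\partial_l(w\,\partial_ku_j)=(\partial_lu_j)\,\partial_kw-(\partial_ku_j)\,\partial_lw .$$

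Let $b$ have entries $b_k=-m_l$ and $b_l=m_k$, and zeros elsewhere, so that $b^Tm=0$. By (6),

$$\langle T_j^{kl},e^{m^Tx}\rangle=e^{|m|^2/2}\{H(m)b\}_j. \tag{8}$$

The distributions here are derivatives of functions with Gaussian decay. They are therefore determined by their Laplace transforms.

*Step 3: the case $p\ge2$.* We may assume $h_1\ne0$. Take $k=1$, any $l\ne1$, and $j\notin\{1,l\}$. When $m_l\neq0$, the vector $H(0)b$ is nonzero and its $j$th entry is zero. By (7) and continuity, $\{H(m)b\}_j=0$ for all $m$. By (8),

$$0=T_j^{1l}=x_j\phi\,(x_1\partial_l-x_l\partial_1)w .$$

Hence $w$ is almost everywhere invariant under rotations in the $(1,l)$ plane. As $l$ varies, these rotations generate $SO(d)$. So $A$ is radial.

*Step 4: the case $p=1$.* Write $T_j=T_j^{12}$ and $b=(-m_2,m_1)^T$. Now (7) reads

$$h_2m_1\{H(m)b\}_1+h_1m_2\{H(m)b\}_2=0. \tag{9}$$

Suppose first that $h_1=h_2$. By (6) and (9), $a^T\nabla^2\Psi(ta)a^\perp=0$ for every $t$ and every orthonormal pair $a,a^\perp$. Since $\nabla\Psi(0)=0$ by (C1), integration in $t$ gives $\nabla\Psi(ta)^Ta^\perp=0$. Thus $\Psi$ is radial, and so is $w$.

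Suppose next that one eigenvalue vanishes, say $h_1=0$. Then $T_1=0$ by (8) and (9). So $w$ is invariant under the area-preserving flow of the field $(\partial_2u_1,-\partial_1u_1)$.

On each half-plane $\pm x_1>0$, the function $\log|u_1|$ is strictly concave. It tends to $-\infty$ at the boundary and at infinity. Each of its level curves is therefore a single closed orbit. Hence $w$ is almost everywhere a function of $u_1$, and by (C1) of $|u_1|$. So $A$ is log-radial.

It remains to exclude distinct nonzero $h_1,h_2$. By (8) and (9),

$$\mathcal Pw:=h_2\partial_1T_1+h_1\partial_2T_2=0 .$$

We show that every $\{0,1\}$-valued solution is constant, which contradicts (C3). The argument is in the spirit of the two-gradient rigidity theorem of Ball and James (1987).

(a) *The indicator of one side of a smooth arc is not a local solution.* Suppose it is, and parametrize the arc by arc length as $x(s)$. By Green's formula, every test function $f$ supported near an interior point of the arc satisfies

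$$\int\nabla f(x(s))^Tv(s)\,ds=0,\qquad v(s)=\frac{d}{ds}\big(h_2u_1(x(s)),\,h_1u_2(x(s))\big)^T.$$

Taking $f$ that vanishes on the arc shows that $v=C(s)x'(s)$. General $f$ then shows that $C$ is constant. Integrating, we find constants $c_1,c_2$ such that on a subarc

$$x_1(h_2\phi-C)=c_1,\qquad x_2(h_1\phi-C)=c_2 .$$

If $\phi$ is constant there, the subarc is circular and neither coordinate is constant. Then $h_2\phi=C=h_1\phi$, a contradiction. Otherwise, for all $y$ in some interval of values of $\phi$,

$$-2\log(2\pi y)=\frac{c_1^2}{(h_2y-C)^2}+\frac{c_2^2}{(h_1y-C)^2}.$$

This is impossible because the logarithm is not a rational function.

(b) *The solution $w$ is locally constant off an algebraic curve.* The operator $\mathcal P$ has smooth coefficients and no term of order zero. Its principal part is $\phi$ times

$$-h_2x_1x_2\,\partial_1^2+\{h_1(1-x_2^2)-h_2(1-x_1^2)\}\,\partial_1\partial_2+h_1x_1x_2\,\partial_2^2 .$$

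The discriminant $Q(x)$ of this expression is a polynomial with $Q(0)=(h_1-h_2)^2\ne0$. Where $Q<0$, elliptic regularity makes $w$ smooth, and hence locally constant.

Near a point where $Q>0$, take characteristic coordinates $(y,z)$ centered at that point. The equation becomes $w_{yz}+\alpha w_y+\gamma w_z=0$, with $\alpha$ and $\gamma$ smooth. Put

$$\tilde w=w+\int_0^z\alpha w\,dz+\int_0^y\gamma w\,dy-\int_0^y\!\!\int_0^z(\alpha_y+\gamma_z)w\,dz\,dy .$$

Then $\tilde w_{yz}=0$, so $\tilde w$ is a function of $y$ plus a function of $z$. On a small square, $|w-\tilde w|<1/4$. Thus, for almost all $y,y',z,z'$, the integer

$$w(y,z)-w(y',z)-w(y,z')+w(y',z')$$

has modulus less than one, and so is zero.

Hence $w=f_1(y)+f_2(z)$ almost everywhere on the square. Since $w$ takes only two values, one summand is constant. Say $w=f_1(y)$, so that the equation reduces to $\alpha f_1'=0$.

If $f_1$ were not constant, then $\alpha(y_0,\cdot)$ would vanish for any $y_0$ in the support of $f_1'$. Then $1\{y>y_0\}$ would be a local solution, contrary to (a). This proves (b).

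Finally, $\{Q=0\}$ is a finite union of points and smooth arcs. By (a), the locally constant values of $w$ agree on the two sides of each arc. The plane minus a finite set is connected, so $w$ is constant almost everywhere. □

**Proof of Corollary 1** Such a rule is constant along all lines in some direction. If it were correctable, Theorem 2 would give $w=h(f)$ almost everywhere, with $f=\phi$ or $f=|c^Tx|\phi$. Along almost every line in that direction, $f$ is piecewise smooth and takes all values between zero and its maximum on the line. Lines passing arbitrarily near the maximizer of $f$ show that $h$ is almost everywhere constant. This contradicts (C3). □

**Proof of Theorem 3** We show that the remainder in the linear expansion is an odd function of $\varepsilon$ with a small Lipschitz constant. The use of Gaussian variance bounds for penalized fits is familiar; see Bellec and Zhang (2021). Below, $C$ depends only on the bounds in (C4), and $\|\cdot\|$ is the spectral norm.

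By (C4) and (C5), deleting the spline approximation error changes the law of $V$ by $o(1)$ in total variation. We may therefore assume that this error is zero. We write $\varepsilon\in\mathbb R^N$ for the projected structural error.

*Step 1: change of coordinates.* Multiplying $V$ on the right by an invertible matrix multiplies $V\hat\Sigma^{-1/2}$ by an orthogonal matrix. The penalty in (4) is invariant under this operation. So $\hat V$ is multiplied by the same invertible matrix as $V$, and we may analyze the estimator in any linear coordinates.

Put $\varrho=\operatorname{Cov}(e_i,\varepsilon_i)/\sigma^2$ and $T=D/N+\operatorname{Var}(e_i\mid\varepsilon_i)$. Replace $V$ by

$$\big(\varepsilon/\sigma,\ (X-\varepsilon\varrho^T)T^{-1/2}\big)=F+E,\qquad F=Z\Pi=(0,F_1),\qquad \Pi=(0,\Gamma^TT^{-1/2}).$$

The rows of $E$ are independent and normal, with covariance at most $I_d$. The first column $\varepsilon/\sigma$ is independent of the others, and $\hat\Sigma$ now has mean $I_d$. With $\Lambda=F_1^TF_1$,

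$$\Lambda\succeq(\mu/C)I_p,\qquad\|F\|\le\sqrt N,\qquad\lambda\|\Pi\|_{2,1}\le C\eta^2\mu .$$

Let $\mathcal E$ be the set of $E$ with $\max_k|Z_k^TE|\le\lambda/3$ and $\|\hat\Sigma-I_d\|\le1/2$. The first inequality fails with probability at most $1/N$. Standard Gaussian matrix bounds give $\|\hat\Sigma-I_d\|=O_p(\sqrt{d/N})$. Thus $P(\mathcal E)\to1$. Steps 2–4 take place on $\mathcal E$, with $\eta$ small.

*Step 2: size bounds.* Put $B=\hat\Sigma^{-1/2}$, $\hat F=Z\hat\Pi$ and $R=VB-\hat F$. Compare $\hat\Pi$ with $\Pi B$ in (4), and use $|Z_k^TEB|\le\lambda/2$. This gives

$$\|\hat F-FB\|_F^2+\lambda\|\hat\Pi\|_{2,1}\le3\lambda\|\Pi B\|_{2,1}\le C\eta^2\mu. \tag{10}$$

Hence $\Delta:=\hat V-F=E-RB^{-1}$ satisfies $\|\Delta\|_F\le C\eta\sqrt\mu$.

Let $\kappa=\min_z|\hat Vz|^2/z^T\hat\Sigma z$. Taking $z=z_0:=(1,0,\dots,0)^T$ shows that $\kappa\le C\eta^2\mu$. Every minimizer then satisfies $|Fz|\le C\eta\sqrt\mu\,|z|$, and so has a nonzero first entry. The minimizing eigenspace is therefore spanned by a single vector $z=(1,\delta^T)^T$. With $y=\hat Vz$,

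$$|\delta|\le C\eta,\qquad|y|\le C\eta\sqrt\mu .$$

*Step 3: Lipschitz bounds.* Fix distinct $E,E'\in\mathcal E$, and write $[f]=\|f(E)-f(E')\|_F/\|E-E'\|_F$. Since $\|V\|\le C\sqrt N$, the quantities $[\hat\Sigma]$, $[B]$ and $[B^{-1}]$ are at most $C/\sqrt N$. Hence $[VB]\le C$.

The optimality conditions for (4) give $Z_k^TR=\lambda v_k$ with $|v_k|\le1$, and $v_k=\hat\Pi_k/|\hat\Pi_k|$ whenever $\hat\Pi_k\ne0$. Therefore

$$\langle\hat F,R-R'\rangle=\lambda\sum_k|\hat\Pi_k|\,(1-\langle v_k,v_k'\rangle)\ge\frac\lambda2\sum_k|\hat\Pi_k|\,|v_k-v_k'|^2 .$$

Likewise $\langle\hat F',R'-R\rangle\ge0$. These two inner products add up to $\langle\hat F-\hat F',R-R'\rangle$, which thus lies between $0$ and $\|VB-V'B'\|_F^2/4$. In particular $[\hat F]+[R]\le C$.

By the Cauchy–Schwarz inequality and (10),

$$\|\hat F^T(R-R')\|_F\le\lambda\sum_k|\hat\Pi_k|\,|v_k-v_k'|\le C\eta\sqrt\mu\,\|E-E'\|_F .$$

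Using (10) to replace $\hat F$ by $FB$, we obtain $[F^TR]\le C\eta\sqrt\mu$. Also $\|F^TR\|_F\le\lambda\|\Pi\|_{2,1}\le C\eta^2\mu$.

Put $O=F_1\Lambda^{-1/2}$, which has orthonormal columns. Recall that $\mu\le N$, that $\hat V=\hat FB^{-1}$ with $\|\hat F\|\le C\sqrt N$, and that $\sqrt\kappa$ is the smallest singular value of $\hat F$. It follows that

$$[O^TRB^{-1}]\le C\eta,\qquad[\Delta]\le C,\qquad[\kappa]\le C\eta\sqrt\mu. \tag{11}$$

*Step 4: the remainder.* Let the subscript $1$ denote the last $p$ columns of a matrix, or the last $p$ entries of a vector. Take the last $p$ equations of $\hat V^Ty=\kappa\hat\Sigma z$ and multiply by $\Lambda^{-1/2}$. This gives

$$\rho:=\Lambda^{1/2}\delta+O^T\varepsilon/\sigma=O^TRB^{-1}z_0-O^T\Delta_1\delta-\Lambda^{-1/2}\Delta_1^Ty+\kappa\Lambda^{-1/2}(\hat\Sigma z)_1. \tag{12}$$

Put $x=[\Lambda^{1/2}\delta]$. Then $[\delta]\le Cx/\sqrt\mu$. Since $y=F_1\delta+\Delta z$, we also have $[y]\le C(1+x)$.

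By Step 2 and (11), each of the four terms on the right of (12) has difference quotient at most $C\eta(1+x)$. The definition of $\rho$ gives $x\le1+[\rho]$. For small $\eta$, these two bounds imply $[\rho]\le C\eta$.

*Step 5: symmetry.* Reversing the sign of the first column of $E$ preserves both its law and $\mathcal E$. By the equivariance in Step 1, it changes $\delta$ to $-\delta$, and hence $\rho$ to $-\rho$.

Fix a unit vector $v$. Extend $v^T\rho$ from $\mathcal E$ to a $C\eta$-Lipschitz function of all $E$, and take its odd part under the sign reversal. This function equals $v^T\rho$ on $\mathcal E$ and has mean zero. Its variance is at most $C\eta^2$ by the Gaussian Poincaré inequality. Hence $v^T\rho=O_p(\eta)$.

Put $t=-\sigma T^{-1/2}\delta$, so that $|t|\le C\eta$ on $\mathcal E$. In the original variables, $\sigma Vz=(1+\varrho^Tt)\varepsilon-Xt$. Therefore $\hat\beta-\beta=t/(1+\varrho^Tt)$. Since $T^{-1/2}\Lambda^{-1}T^{-1/2}=D^{-1}$, equation (12) gives

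$$a^Tt=a^TD^{-1}\Gamma Z^T\varepsilon+O_p(\eta)\,\sigma(a^TD^{-1}a)^{1/2}.$$

The leading term is exactly $N(0,\sigma^2a^TD^{-1}a)$. This proves the first limit.

For the second, note that $\hat\sigma^2/\sigma^2=z^T\hat\Sigma z/(1+\varrho^Tt)^2\to1$ in probability. Transforming $\Delta$ back to the original coordinates gives, on $\mathcal E$ and for every $v\in\mathbb R^p$,

$$|(\hat X-Z\Gamma^T)v|^2\le\|\Delta\|^2\,v^T\{D/N+\operatorname{Var}(e_i)\}v\le C\eta^2v^TDv .$$

Thus $\|D^{-1/2}\hat DD^{-1/2}-I_p\|\le C\eta$, and the second limit follows. □
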